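# WHAT DO DEEP SPIKING NETWORKS REMEMBER? THE TIME OF FIRST DISAGREEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does a wide random spiking network retain about a pair of inputs after many layers? In a conventional multilayer perceptron, all non-parallel normalized inputs end up equally similar. We show that leaky integrate-and-fire (LIF) networks with causal synapses and a reset have a different limit. Their kernel keeps exactly one number: the first time bin in which the two input rasters differ. Even when only firing rates are read out, the limiting kernel is a strictly increasing function of that time, and the network prior becomes a Gaussian process on the tree of input prefixes. We prove this for all full-rank rasters, every leak and threshold, every positive reset and every invertible causal filter, once the weight variance is large enough. At arbitrary variance, rasters with equal temporal second moments approach the tree form at rate $2/\pi$ per layer, up to a polynomial factor. At finite width the tree lasts for a depth exponential in the width. One consequence is that the limiting kernel needs exponentially many examples to learn a difference of two spike counts.

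## 1 INTRODUCTION

A wide LIF network with Gaussian weights is described by a kernel over spike trains. Anonymous (2027) derives its layer recursion, gives conditions under which it depends only on spike counts, and exhibits equal-count populations that one layer separates. In that work the separation fades with depth, and all 280 recursions examined numerically contract locally. This suggests that depth erases timing.

That evidence follows the statistics of one population at a time. Learning also depends on the kernel *between* two inputs, and this part of the recursion has an extra constraint. If two rasters agree for $\tau$ bins, causality makes every layer's responses agree for $\tau$ bins. We ask which other relations between two inputs survive. Natural candidates are equal counts, agreement in later bins, and the same patterns in a different order.

None of them does. The length of the common prefix survives, and a rate readout detects each additional bin of it. For example, exchange the first two bins of a raster. Every neuron keeps its count, yet the deep kernel gives the pair its lowest possible similarity. A raster that shares only the first bin, and has quite different counts, gets a strictly higher one. *Our contributions are the following:*

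i. We prove that the temporal kernel of inputs with equal second moments approaches a function of the common prefix length, at a rate independent of the network parameters.

ii. We identify the infinite-depth limit and show that the rate readout is strictly increasing in the prefix length.

iii. We prove global convergence of the single-input recursion at high gain, so the limit applies to all full-rank rasters.

iv. We transfer the limit to finite networks of up to exponential depth, and derive a sample lower bound for learning rates.

## 2 RELATED WORK

**Depth limits of wide networks.** The ordered and chaotic phases of scalar kernel recursions go back to Poole et al. (2016) and Schoenholz et al. (2017). Xiao et al. (2020) study their effect on learning. The closest global result is by Joudaki & Hofmann (2024): for a normalized nonlinear activation, every initial correlation in $(-1,1)$ converges to the same value. Our one-bin case is of this type. The constant $2/\pi$ appears for static sign networks in Blumenfeld et al. (2019), and Bietti & Bach (2021) quantify how step activations amplify small differences. These arguments iterate a scalar function. A stateful neuron requires a matrix recursion, which turns out to have $T+1$ limits on $T$ time bins.

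**Nontrivial deep limits.** Rescaled residual networks converge to signature-type kernels (Muca Cirone et al., 2023), and deep Gaussian processes of fixed dimension can have non-Gaussian stationary laws (Kozdoba & Mannor, 2026). Causal attention develops a bias toward early positions with depth (Wu et al., 2025). Our limit needs no rescaling, depends on the inputs, and is exactly ultrametric. Its covariance has the form of the generalized random energy model (Derrida, 1985).

**Chaos and neural coding.** Mean-field theory for recurrent binary networks predicts that nearby inputs decorrelate and that the kernel develops a sharp peak (Keup et al., 2021; Bauer et al., 2026). London et al. (2010) use sensitivity to single spikes as an argument for rate coding. In the present model the same sensitivity, combined with causality, leaves a pure timing statistic.

## 3 FROM CAUSAL LAYERS TO A PREFIX TREE

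Three effects determine the limit. Causality preserves a common prefix, the reset destroys every other exact relation between two responses, and the threshold contracts what is left.

### 3.1 Setup: rasters, kernels and common prefixes

We use the model of Anonymous (2027) with an input-independent bias. An input is a raster $x\in\{0,1\}^{d\times T}$ with columns $x_1,\dots,x_T$. Its rows are the spike paths of layer $0$. A neuron in layer $\ell+1$ receives

$$\mathbf h=\mathbf b+\sum_{j=1}^{n_\ell}\Big(\frac{\mu}{n_\ell}+\frac{\sigma g_j}{\sqrt{n_\ell}}\Big)\mathbf A\mathbf S_j^\ell(x),$$

with standard Gaussians $g_j$ that are independent across synapses. It evolves by $u_t=\lambda u_{t-1}+h_t-\rho s_{t-1}$ and $s_t=\mathbf 1\{u_t\ge\vartheta\}$, with $\lambda\in[0,1]$, $s_0=0$ and fixed $u_0$. We call $\sigma$ the gain.

Let $(\mathbf L_\lambda)_{tq}=\lambda^{t-q}$ for $q\le t$ and $0$ otherwise, and put $y_t=\lambda^tu_0-\vartheta+(\mathbf L_\lambda\mathbf h)_t$. The neuron becomes the map $\mathbf s=\Psi(\mathbf y)$ given by

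$$s_t=\mathbf 1\{y_t\ge\rho r_t\},\qquad r_1=0,\qquad r_{t+1}=\lambda r_t+s_t. \tag{1}$$

Write $\mathbf F=\mathbf L_\lambda\mathbf A$, and let $\boldsymbol\beta$ be the value of $\mathbf y$ at $\mathbf h=\mathbf b$. The infinite-width temporal kernel starts at $\mathbf K^0(x,x')=x^\top x'/d$ and satisfies

$$\mathbf K^{\ell+1}(x,x')=\mathbb E\big[\Psi(\mathbf Y(x))\Psi(\mathbf Y(x'))^\top\big]. \tag{2}$$

Here $\mathbf Y$ is Gaussian, with mean $\boldsymbol\beta+\mu\mathbf F\operatorname{diag}\mathbf K^\ell(x,x)$ and covariance $\sigma^2\mathbf F\mathbf K^\ell(x,x')\mathbf F^\top$. The *descriptor* $\mathbf Q^\ell(x)=\mathbf K^\ell(x,x)$ evolves on its own, by a map $\mathcal T$. The rate readout has kernel $T^{-2}\mathbf 1^\top\mathbf K^\ell(x,x')\mathbf 1$. The *common prefix length* is

$$\tau(x,x')=\max\{t\in\{0,\dots,T\}:x_q=x'_q\text{ for all }q\le t\}.$$

**Standing assumptions.** We take $\sigma>0$ and $\rho>0$. The filter $\mathbf A$ is lower triangular with nonzero diagonal, as the identity and exponential synapses are. Inputs have rank $T$. Parameters are shared across layers unless stated otherwise, and $\|\cdot\|_\infty$ is the largest absolute entry.

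### 3.2 Depth removes everything except the prefix

We begin with inputs that share a descriptor, such as rasters obtained from one another by permuting input neurons.

**Theorem 3.1 (Tree kernel at every gain).** *Let $\mathcal X$ be a set of rasters with a common descriptor $\mathbf Q^0$. There are matrices $0\preceq\mathbf K_0^\ell\preceq\dots\preceq\mathbf K_T^\ell$, determined by $\mathbf Q^0$ and the network, such that for all $x,x'\in\mathcal X$ and $\ell\ge1$,*

$$\big\|\mathbf K^\ell(x,x')-\mathbf K^\ell_{\tau(x,x')}\big\|_\infty\le C\,\ell^{2T-2}(2/\pi)^\ell. \tag{3}$$

*The constant $C$ depends only on $\mathcal X$ and the first layer. Parameters may vary between layers, and only the first layer needs $\rho>0$.*

The difficulty is that correlation one is a fixed point of a threshold, so an exact linear relation between two responses could last forever. Rasters have many such relations, for instance whenever they share a later column. Lemma A.1 shows that one layer with a reset removes all of them except the prefix. Lemma A.2 then contracts the cross-input kernel, whether or not the descriptors converge.

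### 3.3 The deep limit: a rate readout sees every prefix length

Theorem 3.1 allows the levels of the tree to coincide, as they do when activity dies out. At a nondegenerate fixed point they stay apart, and the inputs need not start with equal descriptors.

**Theorem 3.2 (Ultrametric limit).** *Let $\mathbf Q_*\succ0$ be a fixed point of $\mathcal T$. There are matrices $0\preceq\mathbf K_0\preceq\dots\preceq\mathbf K_T=\mathbf Q_*$ such that*

$$\mathbf K^\ell(x,x')\longrightarrow\mathbf K_{\tau(x,x')}$$

*whenever $\mathbf Q^\ell(x)$ and $\mathbf Q^\ell(x')$ converge to $\mathbf Q_*$. The rate kernels $\kappa_\tau=T^{-2}\mathbf 1^\top\mathbf K_\tau\mathbf 1$ satisfy*

$$0<\kappa_0<\kappa_1<\dots<\kappa_T. \tag{4}$$

With $\kappa_{-1}=0$ and one independent standard Gaussian $Z_w$ for each prefix $w$, the limiting rate readout is therefore

$$f_\infty(x)=\sum_{\tau=0}^T\sqrt{\kappa_\tau-\kappa_{\tau-1}}\;Z_{(x_1,\dots,x_\tau)}. \tag{5}$$

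Strictness in (4) comes from a property of the soft reset: inserting a spike raises the final count by zero or one.

### 3.4 When all inputs reach the same fixed point

The convergence hypothesis cannot hold for all parameters, since a weakly coupled network with a positive threshold falls silent. It always holds at high gain.

**Theorem 3.3 (Global convergence at high gain).** *Fix $d$, $T$ and all parameters except $\sigma$. For all sufficiently large $\sigma$, the map $\mathcal T$ has a fixed point $\mathbf Q_*\succ0$ whose Jacobian has spectral radius below one, and $\mathbf Q^\ell(x)\to\mathbf Q_*$ for every full-rank raster. Hence Theorem 3.2 applies to every pair of full-rank rasters.*

At infinite gain the recursion is a filtered arcsine map. Its derivative is unbounded, which is the obstacle to global contraction noted by Anonymous (2027, Appendix A.2.10). We place each row of a Cholesky factor in hyperbolic space. There the threshold contracts distances by a factor of at most $\sqrt8/\pi$, and a causal filter cannot expand them (Appendix A.5).

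### 3.5 Finite width

Let all hidden layers have width $n$, and let $\widehat{\mathbf K}^\ell(x,x')=n^{-1}\sum_i\mathbf S_i^\ell(x)\mathbf S_i^\ell(x')^\top$.

**Theorem 3.4 (Exponential lifetime).** *Fix finitely many rasters whose descriptors converge to $\mathbf Q_*\succ0$, and suppose the Jacobian of $\mathcal T$ there has spectral radius below one. For every $\varepsilon>0$ there are $L_0,c,C>0$ such that, for all $n$ and $L\ge L_0$,*

$$\mathbb P\Big[\max_{L_0\le\ell\le L}\max_{x,x'}\big\|\widehat{\mathbf K}^\ell(x,x')-\mathbf K_{\tau(x,x')}\big\|_\infty>\varepsilon\Big]\le CLe^{-cn}.$$

*Conversely, suppose a neuron driven by the bias alone is never exactly at threshold. Then, for some $C'>0$, all the inputs produce the same layer-$L$ raster with probability at least $1-\exp(-Le^{-C'n})$.*

A Gaussian rate readout is conditionally Gaussian with covariance $T^{-2}\mathbf 1^\top\widehat{\mathbf K}^L\mathbf 1$. It therefore converges in law to (5) whenever $n,L\to\infty$ with $\log L=o(n)$. By the second statement, this condition cannot be relaxed to $\log L=O(n)$.

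## 4 EXAMPLES AND CONSEQUENCES

**A closed form.** Put $\alpha(c)=\frac12+\frac1\pi\arcsin c$, and let $c_*\approx0.7898$ be its fixed point in $[0,1)$.

**Corollary 4.1 (Branching random walk).** *For $\lambda=0$ and $\mathbf A=\mathbf I$,*

$$\lim_{\sigma\to\infty}\kappa_\tau=\frac{c_*}{2}+\frac{1-c_*}{2T^2}\,\tau. \tag{6}$$

**The roles of reset and causality.** Take instead the memoryless point $\lambda=\rho=\vartheta=\mu=0$, $\mathbf b=\mathbf 0$, $\mathbf A=\mathbf I$. Each normalized kernel entry now iterates $\alpha$ separately. The deep rate kernel is (6) with $\tau$ replaced by $\#\{(t,q):x_t=x'_q\}$, which ignores the order of the bins. An arbitrarily small reset thus changes an order-blind limit into a prefix kernel. Causality is also needed: with the time-averaging filter, the kernel depends only on counts at every depth (Anonymous, 2027, Theorem 3.3).

**Rates become hard to learn.** Consider rank-order inputs (Thorpe & Gautrais, 1998). Let $d\ge2T$ be even, choose distinct neurons $i_1,\dots,i_T$ uniformly, and let neuron $i_t$ fire in bin $t$. All these rasters have descriptor $\mathbf I/d$. Let $f(x)$ be the spike count of the first $d/2$ neurons minus that of the others. A linear kernel on counts recovers $f$ from any $d$ examples with linearly independent count vectors.

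**Corollary 4.2 (Sample lower bound for a count).** *Let $x^1,\dots,x^N$ be any training inputs, with $N\le\frac14(d/2)^{\lfloor T/4\rfloor}$. Every predictor $\widehat f(x)=a_0+\sum_ia_i\kappa_{\tau(x,x^i)}$ satisfies $\mathbb E(\widehat f-f)^2>\frac12\operatorname{Var}f$.*

*Proof.* Put $k=\lfloor T/4\rfloor$. With probability at least $1-N(2/d)^k\ge3/4$, the length-$k$ prefix of $x$ matches no training prefix. On this event $\widehat f(x)$ is a function of that prefix. Given the prefix, $f$ is a constant plus the sum of $T-k$ draws without replacement from $d-k$ signs, whose mean $m$ satisfies $|m|\le k/(d-k)\le1/7$. Its conditional variance is

$$(T-k)(1-m^2)\frac{d-T}{d-k-1}\ge\frac{36}{49}\,T\,\frac{d-T}{d-1}=\frac{36}{49}\operatorname{Var}f.$$

The risk is therefore at least $\frac{27}{49}\operatorname{Var}f$. □

## 5 CONCLUSION

A deep random causal LIF network organizes its inputs by when they first differ, even if its output is a firing rate. The results concern the prior at a fixed horizon and say nothing about trained networks. The constant in (3) and the gain required in Theorem 3.3 are not explicit, and (6) shows that the steps of the tree can be of order $T^{-2}$. Rank-deficient inputs and the classification of single-input attractors at moderate gain remain open.

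## A PROOFS

Section A.1 removes the duplicated prefix from the kernel of a pair. Section A.2 shows that the remainder is nonsingular after one layer, and Section A.3 controls its evolution. Sections A.4–A.6 prove the theorems. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### A.1 The pair descriptor

Fix $\tau<T$, and put $P=\{1,\dots,\tau\}$ and $U=\{\tau+1,\dots,T\}$. Primes refer to the second input. By causality, inputs with common prefix length $\tau$ have $\mathbf Y_P=\mathbf Y'_P$ and $\mathbf S_P=\mathbf S'_P$ at every layer.

Their *pair descriptor* $\mathbf G^\ell$ is the second-moment matrix of $(\mathbf S_P,\mathbf S_U,\mathbf S'_U)$. It consists of two descriptors, which overlap on $P$, and the *cross block* $\mathbb E[\mathbf S_U\mathbf S_U'^\top]$. Recursion (2) defines a map $\mathcal T_\tau$ on all positive semidefinite matrices $\mathbf G$ of this size. The field $(\mathbf Y_P,\mathbf Y_U,\mathbf Y'_U)$ has covariance $\sigma^2\widehat{\mathbf F}\mathbf G\widehat{\mathbf F}^\top$, where

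$$\widehat{\mathbf F}=\begin{pmatrix}\mathbf F_{PP}&0&0\\ \mathbf F_{UP}&\mathbf F_{UU}&0\\ \mathbf F_{UP}&0&\mathbf F_{UU}\end{pmatrix}$$

is invertible.

By (1), each spike pattern corresponds to a product of half-lines whose endpoints are linear in $\rho$. If $\mathbf G\succ0$, every pattern therefore has positive probability, smooth in $(\mathbf G,\boldsymbol\beta,\mu,\rho)$. So $\mathcal T_\tau$ maps positive definite matrices smoothly to positive definite matrices, and so does $\mathcal T$. This also holds at $\rho=0$.

### A.2 One reset removes all other relations

**Lemma A.1 (Rigidity).** *For distinct full-rank rasters, $\mathbf G^1\succ0$.*

*Proof.* A null vector of $\mathbf G^1$ gives an almost sure identity

$$\sum_qa_qs_q(\mathbf Y)=\sum_qa'_qs_q(\mathbf Y'),\qquad a'_q=0\text{ for }q\le\tau. \tag{7}$$

Each of $\mathbf Y,\mathbf Y'$ is nondegenerate, so the spikes of either input are linearly independent. Hence both $\mathbf a$ and $\mathbf a'$ are nonzero. Let $t$ and $t'>\tau$ be their last nonzero indices, and call the two sides $f(\mathbf Y)$ and $f'(\mathbf Y')$.

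A *wall* of a piecewise constant function is a hyperplane across which it jumps on some nonempty relatively open set.

*Claim.* Fix $j\le t$ and $y_1,\dots,y_{j-1}$. As a function of $(y_j,\dots,y_t)$, $f$ has exactly the walls $\{y_q=\rho r_q\}$, where $j\le q\le t$ and $r_q$ ranges over the values produced by the patterns $s_j,\dots,s_{q-1}$.

There are no other walls, and those with $q=t$ occur because $a_t\ne0$. For $q<t$, choose the earlier free coordinates in the interior of the desired pattern's cell, and compare the runs with $s_q=1$ and $s_q=0$. Their values of $r_{q+1}$ differ.

Whenever the values of $r_p$ differ, an open interval of $y_p$ makes the values of $r_{p+1}$ differ. If $\lambda>0$, take $y_p<0$. If $\lambda=0$, take $y_p$ strictly between the two thresholds. The runs thus reach time $t$ with different thresholds. Moving $y_t$ from below both thresholds to between them changes the jump of $f$ by $\pm a_t$. One of these two jumps is nonzero, which proves the claim.

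In particular, there is one wall in direction $j$, and there are at least two in each later direction. The same statements hold for $f'$.

Write $\mathbf Y,\mathbf Y'$ as affine functions of one standard Gaussian vector. The two sides of (7) are locally constant off finitely many hyperplanes and agree almost everywhere, so they have the same walls. By the claim with $j=1$, these walls have $t$ distinct directions on the left and $t'$ on the right. Hence $t=t'$, and there is a permutation $\pi$ of $\{1,\dots,t\}$ such that $Y'_{\pi(q)}$ is an invertible affine function of $Y_q$.

We show by induction that $Y'_j=Y_j$ for $j\le t$. Assume this for the earlier indices, and fix generic values of those coordinates. For both $f$ and $f'$, direction $j$ is the only one with a single wall, so $\pi(j)=j$.

- If $j=1$, then $Y_1$ and $Y'_1$ are perfectly correlated. So $x_1$ and $x'_1$ are parallel nonzero binary vectors. They are equal, and $Y'_1=Y_1$.
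- If $j\ge2$, the two pasts agree, so both walls lie at the same value $\rho r_j$. This value is a fixed point of the affine map from $Y_j$ to $Y'_j$. Varying the past gives two distinct fixed points, so the map is the identity.

Finally, $\operatorname{Cov}(\mathbf Y-\mathbf Y')=\sigma^2\mathbf F(x-x')^\top(x-x')\mathbf F^\top/d$. Its leading $t\times t$ block vanishes, and $\mathbf F$ is triangular and invertible. Thus $x_q=x'_q$ for all $q\le t$, contradicting $t=t'>\tau$. □

### A.3 Contraction without collapse

Both lemmas in this section allow $\rho\ge0$.

**Lemma A.2 (Contraction).** *If $\mathbf G,\widetilde{\mathbf G}\succeq\varepsilon\mathbf I$ differ only in their cross blocks, then for $\ell\ge1$,*

$$\|\mathcal T_\tau^\ell\mathbf G-\mathcal T_\tau^\ell\widetilde{\mathbf G}\|_\infty\le C_T\,\varepsilon^{-1}\ell^{2T-2}(2/\pi)^\ell\,\|\mathbf G-\widetilde{\mathbf G}\|_\infty.$$

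*The constant depends only on $T$, and the layers may have different parameters.*

**Lemma A.3 (No collapse).** *If $\mathbf G\succ0$ and the two descriptors along its orbit stay in a compact set of positive definite matrices, then $\inf_\ell\lambda_{\min}(\mathcal T_\tau^\ell\mathbf G)>0$.*

Both proofs follow the part of each field that is independent of the other.

**Private noise.** Say that $\mathbf G$ *carries* positive definite matrices $(\mathbf N,\mathbf N')$ if $\mathbf G\succeq\operatorname{diag}(0,\mathbf N,\mathbf N')$. Let $\mathbf N=\mathbf C\mathbf C^\top$ be the lower triangular Cholesky factorization, put $\boldsymbol\Gamma=\sigma\mathbf F_{UU}\mathbf C$, and do the same with primes. Then

$$(\mathbf Y_P,\mathbf Y_U,\mathbf Y'_U)=\boldsymbol\zeta+(0,\boldsymbol\Gamma\boldsymbol\xi,\boldsymbol\Gamma'\boldsymbol\xi')$$

in law, where $\boldsymbol\zeta,\boldsymbol\xi,\boldsymbol\xi'$ are independent Gaussians and $\boldsymbol\xi,\boldsymbol\xi'$ are standard. Given $\boldsymbol\zeta$, the prefix $\mathbf S_P$ is fixed and $\mathbf S_U,\mathbf S'_U$ are independent. Hence $\mathcal T_\tau\mathbf G$ carries $(\mathbf N_+,\mathbf N'_+)$, where

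$$\mathbf N_+=\mathbb E\operatorname{Cov}(\mathbf S_U\mid\boldsymbol\zeta)=\mathbf C_+\mathbf C_+^\top.$$

This matrix is positive definite because every pattern on $U$ has positive conditional probability. It depends only on $\mathbf N$ and the first input's descriptor, and not on the cross block.

For $t\in U$, let $\mathcal H_t$ be generated by $\boldsymbol\zeta$ and $\boldsymbol\xi_{<t}$. Since $\boldsymbol\Gamma$ is lower triangular, earlier spikes are $\mathcal H_t$-measurable, and

$$Y_t-\rho r_t=|\Gamma_{tt}|\,w_t+\Gamma_{tt}\xi_t \tag{8}$$

for an $\mathcal H_t$-measurable $w_t$. A squared Cholesky pivot is a minimal residual variance, so

$$(C_+)_{tt}^2=\min_{\mathbf a}\mathbb E\operatorname{Var}\Big(S_t-\sum_{\tau<q<t}a_qS_q\,\Big|\,\boldsymbol\zeta\Big)\ge\mathbb E\operatorname{Var}(S_t\mid\mathcal H_t)=\mathbb E[\Phi(w_t)\Phi(-w_t)].$$

A centered square has no more Gaussian mass than the centered disc of equal area. This gives the inequality $(2\Phi(w)-1)^2\le1-e^{-2w^2/\pi}$ of Pólya (1949). Therefore

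$$(C_+)_{tt}^2\ge\tfrac14\,\mathbb Ee^{-2w_t^2/\pi}\ge\tfrac\pi2\,\mathbb E\varphi(w_t)^2. \tag{9}$$

*Proof of Lemma A.2.* Put $\mathbf J=\mathbb E[\mathbf S_U\boldsymbol\xi^\top\mid\boldsymbol\zeta]$ and $\mathbf D=\mathbf C_+^{-1}\mathbf J$. Both are lower triangular by causality. Bessel's inequality gives $\mathbf J\mathbf J^\top\preceq\operatorname{Cov}(\mathbf S_U\mid\boldsymbol\zeta)$, so $\mathbb E[\mathbf D\mathbf D^\top]\preceq\mathbf I$. By (8), $|J_{tt}|=\mathbb E[\varphi(w_t)\mid\boldsymbol\zeta]$. Together with (9), these give

$$\mathbb ED_{tq}^2\le1,\qquad \mathbb ED_{tt}^2\le2/\pi. \tag{10}$$

Join $\widetilde{\mathbf G}$ to $\mathbf G$ by a segment with parameter $\theta\in[0,1]$. Every point of it carries $(\varepsilon\mathbf I,\varepsilon\mathbf I)$. Its $\ell$-th iterate therefore carries matrices whose Cholesky factors $\mathbf C_\ell,\mathbf C'_\ell$ do not depend on $\theta$. Write the $\theta$-derivative of that iterate's cross block as $\mathbf C_\ell\mathbf X_\ell\mathbf C_\ell'^\top$.

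In the next field, only the covariance between $\boldsymbol\zeta_U$ and $\boldsymbol\zeta'_U$ depends on $\theta$. Its derivative is $\boldsymbol\Gamma\mathbf X_\ell\boldsymbol\Gamma'^\top$, also after conditioning on $\boldsymbol\zeta_P$. For fixed $\boldsymbol\zeta_P$, the function $\mathbb E[\mathbf S_U\mid\boldsymbol\zeta]$ is smooth in $\boldsymbol\zeta_U$, with bounded derivatives and Jacobian $\mathbf J\boldsymbol\Gamma^{-1}$.

Apply the Gaussian identity $\frac{d}{d\theta}\mathbb E\psi=\frac12\sum_{ij}\dot\Sigma_{ij}\mathbb E\,\partial_i\partial_j\psi$ (Price, 1958) to the entries of $\mathbb E[\mathbf S_U\mid\boldsymbol\zeta]\,\mathbb E[\mathbf S'_U\mid\boldsymbol\zeta]^\top$. The new cross block has derivative $\mathbb E[\mathbf J\mathbf X_\ell\mathbf J'^\top]$, so

$$\mathbf X_{\ell+1}=\mathbb E[\mathbf D\mathbf X_\ell\mathbf D'^\top].$$

Let $\mathbf V$ be lower triangular, with $\sqrt{2/\pi}$ on the diagonal and ones below it. By (10) and Cauchy–Schwarz, $|\mathbf X_{\ell+1}|\le\mathbf V|\mathbf X_\ell|\mathbf V^\top$ entrywise. The entries of $\mathbf V^\ell$ are $O_T(\ell^{T-1}(2/\pi)^{\ell/2})$. Also $\|\mathbf X_0\|_\infty=\|\mathbf G-\widetilde{\mathbf G}\|_\infty/\varepsilon$, and $\|\mathbf C_\ell\|_\infty,\|\mathbf C'_\ell\|_\infty\le1$ for $\ell\ge1$. Integrating over $\theta$ finishes the proof. □

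*Proof of Lemma A.3.* Start with $\mathbf N=\mathbf N'=\lambda_{\min}(\mathbf G)\mathbf I$. By (8), $Y_t-\rho r_t$ has a continuous density, and its value $p_t$ at zero satisfies $\mathbb E\varphi(w_t)=|\Gamma_{tt}|p_t$.

We can also compute $p_t$ by conditioning on $\mathbf Y_{<t}$. On the given compact set, the conditional variance of $Y_t$ is bounded above and away from zero, and its conditional mean has bounded second moment. Since $0\le r_t\le T$, it follows that $p_t$ is bounded below uniformly in the layer.

Now $e^{-2w^2/\pi}=(\sqrt{2\pi}\,\varphi(w))^{4/\pi}$. The first inequality in (9) and Jensen's inequality give

$$(C_+)_{tt}\ge\tfrac12\big(\sqrt{2\pi}\,\sigma|F_{tt}|\,p_t\,C_{tt}\big)^{2/\pi}\ge c\,C_{tt}^{2/\pi}.$$

As $2/\pi<1$, each pivot stays above the smaller of its initial value and $c^{1/(1-2/\pi)}$. So $\det\mathbf N$ and $\det\mathbf N'$ stay bounded below along the orbit.

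At each layer, the Schur complement of $\mathbf G_{PP}$ dominates $\operatorname{diag}(\mathbf N,\mathbf N')$. Hence $\det\mathbf G\ge\det\mathbf G_{PP}\det\mathbf N\det\mathbf N'$ is bounded below. The entries of $\mathbf G$ are bounded, so its smallest eigenvalue is bounded below too. □

### A.4 The tree and its limit

*Proof of Theorem 3.1.* Let $\mathbf c_1,\dots,\mathbf c_T$ be the columns of the Cholesky factor of $\mathbf Q^0$, and set $\mathbf K_\tau^0=\sum_{t\le\tau}\mathbf c_t\mathbf c_t^\top$. This is the cross-covariance of two $\mathcal N(0,\mathbf Q^0)$ vectors that share their first $\tau$ coordinates and are conditionally independent afterwards. For $\tau<T$, their pair descriptor is positive definite.

Define $\mathbf K_\tau^\ell$ by running (2) from this reference pair, so that $\mathbf K_T^\ell=\mathbf Q^\ell$. At layer one, the true and reference pair descriptors differ only in their cross blocks. Both are positive definite, by Lemma A.1 and Section A.1. Lemma A.2 now gives (3), with a uniform constant because $\mathcal X$ is finite.

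The ordering holds at layer zero. If it holds at layer $\ell$, write

$$\mathbf Y=\mathbb E\mathbf Y+\boldsymbol\eta_0+\dots+\boldsymbol\eta_T,\qquad \boldsymbol\eta_j\sim\mathcal N\big(0,\sigma^2\mathbf F(\mathbf K_j^\ell-\mathbf K_{j-1}^\ell)\mathbf F^\top\big), \tag{11}$$

with independent summands and $\mathbf K_{-1}^\ell=0$. The reference pair at level $\tau$ shares $\boldsymbol\eta_0,\dots,\boldsymbol\eta_\tau$ and resamples the rest. So $\mathbf K_\tau^{\ell+1}$ is the second moment of $\mathbb E[\Psi(\mathbf Y)\mid\boldsymbol\eta_{\le\tau}]$. This is a martingale in $\tau$, and its second moments increase. □

*Proof of Theorem 3.2.* **Convergence.** Fix $\tau<T$. Take any two positive definite pair descriptors whose single-input descriptors converge to $\mathbf Q_*$. Let $\Omega$ be the set of limit points of their two orbits.

By Lemma A.3, $\Omega$ is a compact set of positive definite matrices. Its members differ only in their cross blocks, and continuity gives $\mathcal T_\tau\Omega=\Omega$. By Lemma A.2, $\operatorname{diam}\Omega=\operatorname{diam}\mathcal T_\tau^\ell\Omega\to0$. All such orbits therefore converge to one fixed point $\mathbf G_\tau\succ0$.

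This covers the true pairs, by Lemma A.1. It also covers the reference pairs started from $\mathbf Q_*$, so the limits $\mathbf K_\tau$ are ordered.

**One extra spike.** Fix $\mathbf y$ and $1\le\tau\le T$. Run (1) twice, forcing $s_\tau=1$ in the first run and $s_\tau=0$ in the second. Let $\Delta$ be the current difference of the reset variables $r$, and $k$ the difference of the counts so far. Just after time $\tau$, $k=\Delta=1$. From then on,

$$k=1,\ \Delta\in[0,1]\qquad\text{or}\qquad k=0,\ \Delta\in[-1,0].$$

Indeed, a step on which the runs agree multiplies $\Delta$ by $\lambda$. In the first state only the second run can fire alone, which leads to $k=0$ and $\lambda\Delta-1\in[-1,0]$. The second state is symmetric. So the final count difference is $0$ or $1$, and it is $1$ if all later $y_t$ are negative.

Let $\nu=\mathbf 1^\top\Psi(\mathbf Y)$ be the count at the fixed point. Given $\mathbf Y_{\le\tau}$, the later coordinates form a nondegenerate Gaussian whose mean is affine in $\mathbf Y_{\le\tau}$. The conditional expected counts of the two forced runs are therefore continuous in $Y_\tau$, and the first is strictly larger. Hence, for every value of $\mathbf Y_{<\tau}$,

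$$\mathbb E[\nu\mid\mathbf Y_{\le\tau}]\text{ has a positive jump at }Y_\tau=\rho r_\tau. \tag{12}$$

**Strictness.** Use (11) at the fixed point. Then $T^2\kappa_0\ge(\mathbb E\nu)^2>0$. With $H=\mathbb E[\nu\mid\boldsymbol\eta_{<\tau}]$, we also have

$$T^2(\kappa_\tau-\kappa_{\tau-1})=\mathbb E\big(\mathbb E[\nu\mid\boldsymbol\eta_{\le\tau}]-H\big)^2.$$

The matrix $2(\mathbf Q_*-\mathbf K_j)$ is the second moment of $\mathbf S-\mathbf S'$ at level $j$. It vanishes on its first $j$ rows and columns. It is positive definite on the others because $\mathbf G_j\succ0$.

Since $0\preceq\mathbf K_j-\mathbf K_{j-1}\preceq\mathbf Q_*-\mathbf K_{j-1}$, the vector $\boldsymbol\eta_j$ vanishes before coordinate $j$. Moreover, $e=(\boldsymbol\eta_\tau)_\tau$ has variance $\sigma^2F_{\tau\tau}^2(\mathbf Q_*-\mathbf K_{\tau-1})_{\tau\tau}>0$. Thus $Y_\tau=v+e$, where $(v,\mathbf Y_{<\tau},H)$ is determined by $\boldsymbol\eta_{<\tau}$ and is independent of $e$.

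Suppose $\kappa_\tau=\kappa_{\tau-1}$. Then $\mathbb E[\nu\mid\boldsymbol\eta_{\le\tau}]=H$. Since $\mathbf Y_{\le\tau}$ is determined by $\boldsymbol\eta_{\le\tau}$, almost everywhere

$$\mathbb E[\nu\mid\mathbf Y_{<\tau},Y_\tau=y]=\frac{\mathbb E[H\,p_e(y-v)\mid\mathbf Y_{<\tau}]}{\mathbb E[p_e(y-v)\mid\mathbf Y_{<\tau}]},$$

where $p_e$ is the density of $e$. The right side is continuous in $y$, contradicting (12). □

### A.5 Hyperbolic contraction at high gain

Dividing $\mathbf Y$ by $\sigma$ shows that the gain enters only through $(\boldsymbol\beta,\mu,\rho)/\sigma$. By Section A.1, $\mathcal T$ and $\mathcal T_\tau$ extend smoothly to $1/\sigma=0$. There $s_t=\mathbf 1\{Y_t\ge0\}$ with $\mathbf Y$ centered, and the orthant formula gives the single-input map

$$\overline{\mathcal T}(\mathbf Q)=\tfrac12\,\alpha[\operatorname{corr}(\mathbf F\mathbf Q\mathbf F^\top)].$$

Here $\alpha$ acts entrywise and $\operatorname{corr}$ normalizes to unit diagonal. The next proof uses two classical devices, Hilbert's metric (Birkhoff, 1957) and fibre contraction (Hirsch & Pugh, 1970).

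**Lemma A.4 (Filtered arcsine map).** *$\overline{\mathcal T}$ has a positive definite fixed point that attracts every positive definite matrix. Its Jacobian there has spectral radius at most $\sqrt8/\pi<1$.*

*Proof.* It suffices to treat the map $\mathbf R\mapsto\operatorname{corr}(\mathbf F\alpha[\mathbf R]\mathbf F^\top)$ on positive definite correlation matrices. It composes the same two maps in the opposite order, which preserves convergence and the nonzero Jacobian eigenvalues.

Write row $t$ of the Cholesky factor of $\mathbf R$ as $(\mathbf v_t,\sqrt{1-|\mathbf v_t|^2})$, with $\mathbf v_t$ in the open unit ball of $\mathbb R^{t-1}$. The new $\mathbf v_t$ depends only on $\mathbf v_2,\dots,\mathbf v_t$. Give the ball its complete Klein metric

$$ds^2=\frac{|d\mathbf v|^2}{1-|\mathbf v|^2}+\frac{\langle\mathbf v,d\mathbf v\rangle^2}{(1-|\mathbf v|^2)^2}. \tag{13}$$

Fix the earlier rows. We show that the update of $\mathbf v=\mathbf v_t$ contracts this metric.

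*Thresholding.* The matrix $\alpha[\mathbf R]$ is the Gram matrix of the unit vectors $\sqrt2s_q$. Let $\boldsymbol\xi\in\mathbb R^{t-1}$ be the standardized innovations of the earlier field coordinates, and put

$$\Theta(\mathbf v)=\mathbb E[\sqrt2s_t\mid\boldsymbol\xi]=\sqrt2\,\Phi\Big(\langle\mathbf v,\boldsymbol\xi\rangle\big/\sqrt{1-|\mathbf v|^2}\Big)\in L^2.$$

The orthant formula gives $\langle\Theta(\mathbf v),\Theta(\mathbf v')\rangle=\alpha(\langle\mathbf v,\mathbf v'\rangle)$. The Cholesky coordinate of $\alpha[\mathbf R]$ in row $t$ is the orthogonal projection of $\Theta(\mathbf v)$ onto the fixed span of $s_1,\dots,s_{t-1}$, written in its Gram–Schmidt basis.

In any Hilbert ball, (13) is the mixed second derivative of $-\log(1-\langle\mathbf v,\mathbf v'\rangle)$ at $\mathbf v'=\mathbf v$. Since $1-\alpha(c)=\arccos(c)/\pi$, its pullback under $\Theta$ is

$$h'(c)|d\mathbf v|^2+h''(c)\langle\mathbf v,d\mathbf v\rangle^2,\qquad h(c)=-\log\arccos c,\quad c=|\mathbf v|^2.$$

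Put $c=\cos\theta$ with $0<\theta\le\pi/2$. Then

$$(1-c)h'(c)=\frac{\tan(\theta/2)}{\theta}\le\frac2\pi,\qquad (1-c)^2h''(c)=\frac{\tan^2(\theta/2)}{\theta^2}(1+\theta\cot\theta)\le\frac8{\pi^2}.$$

As $2/\pi<8/\pi^2$, the map $\Theta$ multiplies lengths by at most $\sqrt8/\pi$.

The projection does not increase lengths. Indeed, (13) can be written as $ds=\frac12(1/a_++1/a_-)$, where $a_\pm$ are the values of $a>0$ at which $\mathbf v\pm a\,d\mathbf v$ leave the ball. Projection can only increase $a_\pm$.

*Filtering.* Metric (13) is the restriction of the half-space metric $(|d\mathbf v|^2+dz^2)/z^2$ to the unit hemisphere. Multiplying by $\mathbf F$ replaces a Cholesky row $(\mathbf v,z)$ by $(F_{tt}\mathbf v+\mathbf v_0,|F_{tt}|z)$, up to fixed coordinate signs, where $\mathbf v_0$ depends only on earlier rows. This is an isometry of the half-space.

Normalization then projects radially onto the hemisphere. In polar coordinates $a\boldsymbol\omega$ the metric is $(da^2/a^2+|d\boldsymbol\omega|^2)/\omega_z^2$, so this step does not increase lengths either.

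*Induction on rows.* Suppose the earlier rows converge. The limiting update of row $t$ has a unique fixed point $\mathbf v_t^*$ by Banach's theorem. By continuity in the earlier rows,

$$\operatorname{dist}(\mathbf v_t^{\ell+1},\mathbf v_t^*)\le\frac{\sqrt8}{\pi}\operatorname{dist}(\mathbf v_t^\ell,\mathbf v_t^*)+o(1),$$

so row $t$ converges as well. The Jacobian at the fixed point is block triangular, and each diagonal block has norm at most $\sqrt8/\pi$ in the metric (13). □

*Proof of Theorem 3.3.* By Lemma A.4, we can choose a norm and a small closed ball $\mathcal B$ of positive definite matrices, centered at the fixed point, on which the derivative of $\overline{\mathcal T}$ has norm below one. Then $\overline{\mathcal T}$ maps $\mathcal B$ into its interior. Both properties persist for $\mathcal T$ when $1/\sigma$ is small, which gives a unique fixed point $\mathbf Q_*\in\mathcal B$ attracting all of $\mathcal B$.

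Under $\overline{\mathcal T}$, the descriptor of each full-rank raster enters the interior of $\mathcal B$ after finitely many steps. There are finitely many rasters, so by continuity the same holds under $\mathcal T$ for all large $\sigma$. □

*Proof of Corollary 4.1.* Here $\mathbf F=\mathbf I$. At $1/\sigma=0$, the matrix $\frac{c_*}{2}\mathbf 1\mathbf 1^\top+\frac{1-c_*}{2}\mathbf I$ is a positive definite fixed point of $\mathcal T_\tau$. Its Jacobian eigenvalues are $0$ and $\alpha'(c_*)\approx0.519$.

The implicit function theorem continues this fixed point to small $1/\sigma$. Its two descriptors are fixed points of $\mathcal T$ in $\mathcal B$, so they equal $\mathbf Q_*$. By the uniqueness in Section A.4, the continuation is $\mathbf G_\tau$. Hence the first $\tau$ diagonal entries of $\mathbf K_\tau$ tend to $1/2$, and all its other entries tend to $c_*/2$. The same argument with $\mathcal T$ covers $\tau=T$. Summing the entries gives (6). □

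### A.6 Finite width

*Proof of Theorem 3.4.* Given one layer, the neurons of the next are independent, and their fields have the Gaussian law in (2) with the empirical kernel in place of $\mathbf K^\ell$ (Anonymous, 2027, Theorem 3.1). Causality keeps common prefixes exactly equal at finite width. Hoeffding's inequality therefore gives, for the empirical pair descriptor,

$$\mathbb P\big[\|\widehat{\mathbf G}^{\ell+1}-\mathcal T_\tau\widehat{\mathbf G}^\ell\|_\infty>\delta\big]\le8T^2e^{-2n\delta^2}. \tag{14}$$

The Jacobian of $\mathcal T_\tau$ at $\mathbf G_\tau$ is block triangular. On the two descriptors it is a restriction of the Jacobian of $\mathcal T\times\mathcal T$. On the cross block it has spectral radius at most $2/\pi$, by Lemma A.2. So $\mathcal T_\tau$ is a contraction, in a suitable norm, on a closed ball around $\mathbf G_\tau$ that lies within $\|\cdot\|_\infty$-distance $\varepsilon$ of it.

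The exact orbit is positive definite from layer one and reaches the interior of this ball at some layer $L_0$. Also $\widehat{\mathbf G}^0=\mathbf G^0$. For small enough $\delta$, every sequence with one-step errors at most $\delta$ lies in the ball at layer $L_0$, by continuity, and stays there, by contraction. The case $x=x'$ is the same with $\mathcal T$. A union bound in (14) over layers and pairs proves the first statement.

For the second, let there be $M$ inputs, and condition on a layer of width $m$. Let $\boldsymbol\Xi$ be its $MT\times m$ spike matrix divided by $\sqrt m$, so that $\|\boldsymbol\Xi\|_{\rm op}\le\sqrt{MT}$. Apart from the bias, the stacked drive of a neuron in the next layer is

$$(\mathbf I_M\otimes\mathbf A)\,\boldsymbol\Xi\,\big(\sigma\mathbf g+\mu\mathbf 1/\sqrt m\big).$$

Only the projection of the last factor onto the row space of $\boldsymbol\Xi$ matters. This projection is an isotropic Gaussian of dimension at most $MT$, with mean of norm at most $|\mu|$. For any fixed radius, it therefore lies within that radius of zero with probability at least some $p>0$, whatever the previous layer is.

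By hypothesis, a small enough radius makes the neuron emit $\Psi(\boldsymbol\beta)$ on every input. Each layer thus merges all inputs with conditional probability at least $p^n$, and merged inputs stay merged. The probability that they have not merged by layer $L$ is at most $(1-p^n)^L\le\exp(-Lp^n)$. □
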